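# A Linear-Time Approximation Scheme for Linear Controller and Architecture Co-Design on Networks of Polynomial Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Designing a networked control system means buying sensors, actuators and communication links, and choosing a controller that can run on them. This paper solves the joint problem to additive accuracy $\varepsilon$ per node in $N\exp(\mathrm{poly}(1/\varepsilon))$ operations, for $N$ nodes and a bounded cost target. The benchmark is the best tradeoff between hardware price and linear quadratic Gaussian (LQG) cost over all architectures and all linear controllers, including time-varying controllers of unbounded order. The plant may be unstable, and the competing designs need have no convex structure or stability margin.

The graph has polynomial growth, the plant data are local and bounded, and prices are bounded. The fully equipped plant is uniformly stabilizable and detectable by local gains, and its cost is uniformly detectable. Links have no bandwidth limit, and local links of zero latency are on offer.

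The proof shows that any design of bounded cost can be given finite memory and exponential response decay in space and time, uniformly in $N$, by adding at most $\varepsilon N$ devices and losing $\varepsilon$ per node. Unless $\mathrm P=\mathrm{NP}$, the budget slack and the superpolynomial dependence on $1/\varepsilon$ are unavoidable, and bounded degree cannot replace polynomial growth.

## 1. Introduction

In a power grid, a building or a process plant, the feedback law is only part of the design. One must also decide what to measure, where to act, and which sites to connect. These decisions are coupled, because a device is worth what the best controller can do with it. A scalable method should make them together and bound its distance from the best possible design.

Each half of this task is difficult. For a fixed architecture, linear controller synthesis is convex under quadratic invariance [5, 6], which sparse communication graphs generally violate. System Level Synthesis (SLS) obtains convex problems by constraining closed-loop responses [4], but these constraints generally describe only some of the controllers that an architecture can run. Choosing the actuators is NP-hard even when the only goal is controllability [14].

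Spatial decay suggests a way forward. Shin et al. [3] showed that the centralized optimal gain of a networked plant decays with graph distance. Zhou and Matias [1] proved joint decay of the optimal responses in space and time, and deduced communication and memory requirements that do not grow with the network. They left open scalable co-design with communication services, delays and installation costs.

These decay theorems assume uniform stabilizability. That is reasonable for the fully equipped plant, but it cannot be imposed on the unknown optimal architecture. A design with bounded cost per node may have very slow modes, very large gains in a few places, and long feedback loops. Cutting it into pieces can create an unstable mode, and one such mode makes the cost infinite.

The question is therefore the following: *if only the fully equipped plant is known to be uniformly regular, can a nearly optimal architecture and controller be found by solving local problems?* The answer is yes on networks of polynomial growth. The main step is to stabilize a collection of finite-horizon designs using extra hardware at a small, fixed set of nodes.

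*Contributions.* The positive results use the locality, regularity, catalogue and growth conditions in Assumptions 1–4.

First, every linear design of bounded cost is close to one with uniform spatiotemporal decay (Theorem 1). The new design has at most $\varepsilon N$ more devices and loses at most $\varepsilon$ per node. Its memory, footprint and decay scale are polynomial in $1/\varepsilon$ and independent of $N$.

Second, co-design of sensors, actuators, links with latencies, and a linear output feedback controller has a deterministic approximation scheme that is linear in $N$ (Theorem 2). It meets any attainable pair of price and cost targets to within $\varepsilon$ per node. When communication is free, the guarantee also holds against nonlinear controllers (Corollary 1).

Third, unless $\mathrm P=\mathrm{NP}$, one cannot meet the budget exactly, run in time polynomial in $1/\varepsilon$, or treat all graphs of bounded degree (Theorem 3).

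*Related work.* Architecture selection has been approached through convex regularization [7, 8], sparsity-promoting gain design [9], evolutionary search [10], and SLS [2, 11]. The mixed-integer output feedback formulation of Zhou and Matias [2] is closest in purpose. For centralized LQG, Tzoumas et al. [12] give greedy guarantees that depend on a supermodularity ratio. For general plants and an exact budget, sensor selection for Kalman filtering admits no constant-factor approximation unless $\mathrm P=\mathrm{NP}$ [13]. I know of no earlier polynomial-time scheme that reaches arbitrary accuracy for the joint problem.

Several tools below are standard. The controller coordinates are those of the Youla parameterization [20], and the cone calculus is that of [6]. The partition uses ball growing [16] and a shifting argument in the manner of Baker [15]. Repairing a truncation inside reserved margins appears in [1]. Time variation is known to enlarge what decentralized feedback can achieve [19].

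The stabilization step uses importance sampling, as in actuator scheduling [17]. It also uses the mechanism of mean-square small-gain theorems [18], where independent centered multipliers allow an $\mathcal H_2$ bound to replace an $\mathcal H_\infty$ bound. Redrawing those multipliers indefinitely would require hardware everywhere. Here a constant number of draws suffices.

*Notation.* The graph distance is $d(i,j)$, and $\Omega^s$ is the set of nodes within distance $s$ of $\Omega$. A matrix has *radius* $r$ if its blocks vanish between nodes more than $r$ apart. The Euclidean, induced and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The letter $c$ denotes a positive constant that depends only on the constants in Assumptions 1–4. Its value may change between occurrences.

## 2. Networked LQG and priced control architectures

### 2.1 Networked LQG over a graph

The plant lives on a finite undirected graph with $N$ nodes, and each coordinate of $x,u,y$ belongs to a node:
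$$
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+\beta n(t),\qquad x(0)=0. \tag{1}
$$
The sequences $w,n$ are independent standard Gaussian white noise. Either $\beta=1$, or $\beta=0$ and $C=I$. The second case gives the exact state measurements used in [1]. The cost per node of a controller $K$ is
$$
J(K)=\limsup_{T\to\infty}\frac1{NT}\sum_{t<T}\mathbb E\big[x(t)^{\mathsf T}Qx(t)+u(t)^{\mathsf T}Ru(t)\big]. \tag{2}
$$

### 2.2 Architectures and admissible controllers

A *catalogue* lists priced items. It contains a sensor for each coordinate of $y$, an actuator for each coordinate of $u$, and directed links. Each link has a latency $\tau\in\{0,1,\dots\}$ and is located at its sender. Several links, with different latencies and prices, may join the same pair of nodes. An *architecture* $\mathfrak a$ is a subset of the catalogue, and $\pi(\mathfrak a)$ is its total price divided by $N$.

There are two communication models.

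- **Priced communication.** A link carries any finite vector, and forwarding a received message takes one step. Let $\sigma_{\mathfrak a}(i,j)$ be the minimum of $\sum(1+\tau)$ over installed paths from $j$ to $i$. It is zero for $i=j$ and infinite if there is no path.
- **Free communication.** There are no links to buy, and $\sigma_{\mathfrak a}\equiv0$. This is sensor and actuator selection for centralized LQG.

A linear controller $u(t)=\sum_{s\le t}K(t,s)y(s)$ is *admissible* for $\mathfrak a$ if it uses only installed sensors and actuators and
$$
K(t,s)_{ij}\ne0\quad\Longrightarrow\quad\sigma_{\mathfrak a}(i,j)\le t-s+1. \tag{3}
$$
The pair $(\mathfrak a,K)$ is then a *design*. The controller need not be time invariant or finite dimensional.

## 3. Spatiotemporal decay near an arbitrary design

The constants $L\ge1$, $\alpha,\gamma\in(0,1)$ and the integers $r,d_0,D\ge1$ below do not depend on $N$.

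**Assumption 1 (Locality and uniform bounds).** Each node has at most $d_0$ coordinates of each signal. The matrices $B,C$ are block diagonal, and $A,Q,R$ have radius $r$. All five have norm at most $L$. Moreover, $Q\succeq0$ and $R\succeq\gamma I$.

**Assumption 2 (Regularity of the fully equipped plant).** There are gains $K_s,L_s,L_Q$ of norm at most $L$, the first two of radius $r$, such that
$$
\|(A-BK_s)^t\|,\quad\|(A-L_sC)^t\|,\quad\|(A-L_QQ^{1/2})^t\|\ \le\ L\alpha^t\qquad(t\ge0).
$$

**Assumption 3 (Catalogue).** At most $d_0$ items are located at each node, and their prices lie in $[0,L]$. Under priced communication, every link spans at most $r$ hops, and a link of latency zero is offered for each ordered pair of distinct nodes within $r$ hops.

**Assumption 4 (Polynomial growth).** Every ball of radius $s$ contains at most $L(1+s)^D$ nodes.

Assumption 2 places no condition on a proper subset of the catalogue. Local gains of a fixed radius can be obtained from ordinary uniform stabilizability and detectability by truncating Riccati gains [1, 3]. Under priced communication, the full catalogue provides a communication cone like that of [1], with immediate radius and speed both equal to $r$.

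**Theorem 1 (Uniform decay after a sparse augmentation).** *Under Assumptions 1–4, in either communication model, there is a constant $c_0$, independent of $N$, with the following property. Let $\bar J\ge1$, $\varepsilon\in(0,1)$ and $T_\varepsilon=(c_0\bar J/\varepsilon)^{c_0}$. For every design $(\mathfrak a,K)$ with $J(K)\le\bar J$, there is a design $(\mathfrak a',K')$ such that:*

*(a) $\mathfrak a'\supseteq\mathfrak a$, $|\mathfrak a'\setminus\mathfrak a|\le\varepsilon N$, and $J(K')\le J(K)+\varepsilon$.*

*(b) $K'$ is periodic with period at most $T_\varepsilon$, and $K'(t,s)_{ij}=0$ whenever $t-s>T_\varepsilon$ or $d(i,j)>T_\varepsilon$.*

*(c) Consider a unit impulse in any disturbance coordinate at node $j$, at any time. The state and input response at node $i$, $\tau$ steps later, has norm at most*
$$
T_\varepsilon\exp\big(-(\tau+d(i,j))/T_\varepsilon\big).
$$

The proof is in Appendix A.5. For the fully equipped plant, the resources in [1] are logarithmic in $1/\varepsilon$. The scale $T_\varepsilon$ cannot be logarithmic. Take decoupled scalar nodes with $B=C=Q=R=I$, where a fraction $2\varepsilon\le1$ have pole $1-\varepsilon$ and the others have pole zero. The empty architecture has cost at most $3$. After any $\varepsilon N$ additions, a slow node remains unactuated, so (c) forces $T_\varepsilon\ge1/(2\varepsilon)$.

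## 4. From an arbitrary design to local subproblems

Assumptions 1–4 hold throughout this section. Fix $\bar J\ge1$ and an integer $m\ge c$, and put
$$
h=\lceil\log^2m\rceil,\qquad \varrho=2rm^5,\qquad \ell=10m\varrho,\qquad n_*=m^{8D+1},\qquad \eta=\bar Jh^D/m .
$$

### 4.1 Finite windows

Consider a window $t=0,\dots,H-1$ with $m^5\le H<2m^5$. Define
$$
\hat x(t+1)=A\hat x(t)+Bu(t)+L_s\nu(t),\quad \hat x(0)=0,\qquad \nu=y-C\hat x,\qquad q=u+K_s\hat x. \tag{4}
$$
This is a change of variables, and the architecture need not be able to run the observer. Every causal linear controller on the window is equivalent to $q=Y\nu$ for a unique causal matrix $Y$. Denote that controller by $\mathcal K(Y)$.

Let $f(Y)$ be its total expected cost on the window, starting from $x(0)=0$. Define the *score*
$$
\Psi(Y)=\frac{f(Y)}H+\frac{g(Y)}m,\qquad
g(Y)=\sum_{s\le t}\Big[\mathbf 1_{s<h}+\alpha^{H-1-t}\big(1+H\mathbf 1_{s<h}\big)\Big]\|Y(t,s)\|_F^2. \tag{5}
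$$
The penalty charges for reactions to early measurements and for late actions. It charges most for influence that crosses the whole window.

**Proposition 1 (A good window).** *For every design $(\mathfrak a,K)$ with $J(K)\le\bar J$, there are $H$ and $Y$ such that $\mathcal K(Y)$ is admissible for $\mathfrak a$ and $\Psi(Y)\le N(J(K)+c\eta)$.*

The proof is in Appendix A.2.

### 4.2 Independent cells

**Lemma 1 (Cores and cells).** *In $Nm^c$ operations one can find nonempty sets $\Omega_b$, called cores, at mutual distance greater than $2\ell$, that cover all but $N/m$ nodes. The cells $P_b=\Omega_b^\ell$ are disjoint. Each has diameter at most $cm^8$ and at most $n_*$ nodes.*

An *option* for cell $b$ consists of a set $\mathfrak a_b$ of items located in $\Omega_b$ and a causal matrix $Y_b$ such that:

1. the nonzero rows and columns of $Y_b$ lie in $S_b=\Omega_b^{\ell-5\varrho}$;
2. $\|Y_b\|_F^2\le mHn_*$;
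3. $\mathcal K(Y_b)$ is admissible for $\mathfrak a_b$ together with all items outside $\Omega_b$.

A *selection* chooses one option per cell. Its architecture consists of the sets $\mathfrak a_b$ and all items outside the cores. Its parameter is $Y=\sum_bY_b$. Write $\psi_b(Y_b)=\Psi(Y_b)-\Psi(0)$.

**Proposition 2 (Decomposition into cells).**

*(a) For every selection, $\mathcal K(Y)$ is admissible for its architecture, and $\Psi(Y)=\Psi(0)+\sum_b\psi_b(Y_b)$.*

*(b) Let $Y$ be any causal matrix with $\mathcal K(Y)$ admissible for $\mathfrak a$ and $\Psi(Y)\le2\bar JN$. Some selection has score at most $\Psi(Y)+c\eta N$ and an architecture consisting of $\mathfrak a$ and at most $c\eta N$ further items.*

Both results are proved in Appendix A.3. Truncating $Y$ keeps the cost under control, and the fully equipped margins make the truncated controller implementable.

### 4.3 Sparse resets

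Repeating the window controller may give an unstable system. The score makes the transition matrix of a window small on average over the nodes, but its operator norm can still be large.

The remedy is to let the stabilizing gains of Assumption 2 handle the first $h$ innovations of each window. Doing so at every node would require the full catalogue. Instead, it is done at a fraction $1/m$ of the nodes with weight $m$, and at a few exceptional nodes with weight one. The remaining error has mean zero. Its effect therefore shrinks by a power of $m$ with each independent choice of nodes, and a fixed number of choices overcomes the operator norm.

**Proposition 3 (Stabilization by sparse resets).** *Consider a selection with score $\Psi\le2\bar JN$. After at most $c\eta N$ items are added, there is an admissible periodic controller $K'$ with $J(K')\le\Psi/N+c\eta$. It satisfies Theorem 1(b) and (c) with $m^c$ in place of $T_\varepsilon$. It can be found by testing at most $\exp(m^c)$ candidates in each cell.*

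The proof is in Appendix A.4. The resulting controller is deterministic.

## 5. Near-optimal co-design and its limits

### 5.1 An approximation scheme

The input consists of the graph, the catalogue and the nonzero entries of $A,B,C,Q,R,K_s,L_s$, all rational. Running time counts arithmetic operations and comparisons. Controller coefficients are returned as real algebraic numbers.

**Theorem 2 (Co-design in linear time).** *Under Assumptions 1–4, in either communication model, there are deterministic algorithms for the following tasks, for every $\varepsilon\in(0,1)$.*

*(a) Given targets $\pi_0,J_0\ge0$, either return a design with*
$$
\pi(\mathfrak a')\le\pi_0+\varepsilon,\qquad J(K')\le J_0+\varepsilon,
$$
*or correctly report that no design has $\pi\le\pi_0$ and $J\le J_0$. This takes at most $N\exp\big((c(1+J_0)/\varepsilon)^c\big)$ operations.*

*(b) In at most $N\exp((c/\varepsilon)^c)$ operations, return a design with*
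$$
\pi(\mathfrak a')+J(K')\le\inf_{(\mathfrak a,K)}\big[\pi(\mathfrak a)+J(K)\big]+\varepsilon .
$$

*The returned controllers satisfy Theorem 1(b) and (c), with $\bar J=1+J_0$ in (a) and $\bar J=c$ in (b).*

**Corollary 1.** *Suppose Assumptions 1–4 hold.*

*(a) If a prescribed architecture admits a linear controller of cost at most $J_0$, the algorithm finds a design of cost at most $J_0+\varepsilon$ that uses at most $\varepsilon N$ other items. Quadratic invariance of the prescribed architecture is not required.*

*(b) Under free communication, Theorems 1 and 2 remain true when the competing controllers are arbitrary measurable causal policies.*

*(c) If $\operatorname{tr}Q\ge\gamma N$, Theorem 2(b) yields a multiplicative $(1+\varepsilon)$-approximation.*

The proofs are in Appendix A.5.

### 5.2 Limits of approximation

**Theorem 3 (Hardness).** *Suppose $\mathrm P\ne\mathrm{NP}$. For suitable fixed values of $J_0$ and of the constants in the assumptions, the following hold in either communication model.*

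*(a) Under Assumptions 1–3, on graphs of maximum degree three, there is a fixed $\varepsilon>0$ for which the task in Theorem 2(a) has no polynomial-time algorithm.*

*(b) Under Assumptions 1–4 with $D=2$, that task has no algorithm polynomial in $N$ and $1/\varepsilon$. Nor can a polynomial-time algorithm always return a design of finite cost and price at most $\pi_0$ when the targets are attainable.*

The proof is in Appendix A.6.

## 6. Conclusion

Under Assumptions 1–4, regularity of the fully equipped plant is enough to approximate co-design in time linear in the network size. A sparse addition of hardware lets any linear design of bounded cost be replaced by one with uniform spatiotemporal decay, and nearly optimal designs can be assembled from local choices.

The exponents in the running time are large, so the result establishes approximability and does not yet give a practical solver. The errors are measured per node, which makes them uninformative for budgets of order $o(N)$. Bandwidth prices, subexponential growth, and nonlinear controllers under priced communication remain open.

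## Appendix A. Auxiliary facts and proofs

### A.1 Observer coordinates

Let $\mathsf S$ be the one-step delay on a window, and let $\Pi_a$ be the projection onto times $t<a$. For $A'$ equal to $A-BK_s$, $A-L_sC$ and $A-BK_s-L_sC$, denote $(I-\mathsf SA')^{-1}\mathsf S$ by $G_K$, $G_L$ and $G_0$, respectively. Equation (4) gives
$$
\hat x=G_L(L_sy+Bu)=G_K(L_s\nu+Bq)=G_0(L_sy+Bq). \tag{6}
$$
By the first two expressions, the map $\mathcal J:(y,u)\mapsto(\nu,q)$ and its inverse have norm at most $c$. The third gives
$$
\mathcal K(Y)=K_0+F_1Y(I+F_3Y)^{-1}F_2, \tag{7}
$$
where
$$
K_0=-K_sG_0L_s,\qquad F_1=I-K_sG_0B,\qquad F_2=I-CG_0L_s,\qquad F_3=CG_0B.
$$
Here $F_1^{-1}=I+K_sG_LB$ and $F_2^{-1}=I+CG_KL_s$. The inverse of (7) is $Y=X(I-F_3X)^{-1}$ with $X=F_1^{-1}(K-K_0)F_2^{-1}$. Both Neumann series terminate because $F_3$ is strictly causal.

*Cones.* Let $\mathcal C_a$ be the set of causal matrices whose block from $(j,s)$ to $(i,t)$ vanishes unless $d(i,j)\le r(t-s+a)$. Define $\mathcal C_a(\mathfrak a)$ in the same way, using the condition $\sigma_{\mathfrak a}(i,j)\le t-s+a$. In both families, indices add under multiplication.

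Under priced communication, $\mathcal C_a(\mathfrak a)\subseteq\mathcal C_a$. In both models, a block allowed by $\mathcal C_a$ is allowed by $\mathcal C_a(\mathfrak a)$ if a geodesic joining its two nodes is fully equipped.

We have $G_K,G_L,G_0,F_3\in\mathcal C_{-1}$, $F_1^{\pm1},F_2^{\pm1}\in\mathcal C_0$ and $K_0\in\mathcal C_1$. Hence
$$
Y\in\mathcal C_1\iff\mathcal K(Y)\in\mathcal C_1. \tag{8}
$$
Every matrix in $\mathcal C_1$ has radius at most $rH\le\varrho$.

*Closed-loop maps.* The error $e=x-\hat x$ obeys
$$
e(t+1)=(A-L_sC)e(t)+w(t)-\beta L_sn(t),
$$
whatever the input. Stack the noise on the window as $\xi=(w,n)$, and put $\zeta=(x,u)$. Then
$$
\nu=Ox(0)+V\xi,\qquad \zeta=Z_0x(0)+Z\xi+Uq,\qquad x(H)=M_0x(0)+M\xi+\Gamma q. \tag{9}
$$
The matrices in (9) do not depend on $Y$. By (6) and Assumption 2, they have radius at most $\varrho$ and norm at most $c$. They also satisfy
$$
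\|M_0\|\le cH\alpha^H,\qquad \|(I-\Pi_h)O\|\le c\alpha^h,\qquad |\Gamma q|^2\le c\sum_t\alpha^{H-1-t}|q(t)|^2. \tag{10}
$$
The last bound is Cauchy–Schwarz applied to $\Gamma q=\sum_t(A-BK_s)^{H-1-t}Bq(t)$. If $W$ repeats $\operatorname{diag}(Q,R)$ over time, then
$$
f(Y)=\|W^{1/2}(Z+UYV)\|_F^2. \tag{11}
$$

**Lemma 2 (Cost controls the parameter).** *On a window of any length $T$,*
$$
\|Y(I-\Pi_1)\|_F^2\le c\,(f(Y)+TN).
$$

*Proof.* Take $x(0)=0$ and write the dynamics as
$$
x(t+1)=(A-L_QQ^{1/2})x(t)+L_QQ^{1/2}x(t)+Bu(t)+w(t).
$$
Young's convolution inequality and $R\succeq\gamma I$ give $\mathbb E|\zeta|^2\le c(f(Y)+TN)$. Also $\mathbb E|e|^2\le cTN$. Since $q=u+K_s(x-e)$, the same bound holds for $\mathbb E|q|^2=\|YV\|_F^2$.

It remains to find a bounded right inverse of $V$ on signals with $\nu(0)=0$. If $\beta=1$, take $(w,n)=(L_s\nu,\nu)$. If $\beta=0$ and $C=I$, take $w(s)=\nu(s+1)-(A-L_s)\nu(s)$ for $s<T-1$, and set the other coordinates to zero. ∎

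Since $g$ includes the columns with $s=0$, on a window of length $H$ we obtain
$$
\|Y\|_F^2\le cH(\Psi(Y)+N). \tag{12}
$$

### A.2 Proof of Proposition 1

Restrict $K$ to $[0,T)$ for large $T$, and let $Y_T$ be its parameter. Choose independently and uniformly a length $H\in[m^5,2m^5)$ and a starting time $a\in[1,T-2m^5]$.

The restriction of $K$ to $[a,a+H)$ is admissible. Restricting causal matrices to an interval preserves products and inverses. Its parameter $Y$ is therefore the corresponding restriction of $Y_T$.

On this interval, the original trajectory is the sum of two independent centered terms. One is the response to noise before time $a$. The other is the response to noise inside the interval, and its cost is $f(Y)$. Thus $f(Y)$ is at most the original cost on the interval. The average of $f(Y)/H$ is at most $N(J(K)+o(1))$ as $T\to\infty$.

Now fix a block $Y_T(t,s)$. Sum its weight in (5) over the admissible starting times, and average over $H$. The three terms contribute at most $h$, $1/(1-\alpha)$ and $2h/(1-\alpha)$. For the third, at most $h$ starting times contribute, and each has
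$$
m^{-5}\sum_{\substack{m^5\le H<2m^5\\ H>t-a}}H\alpha^{H-1-(t-a)}\le\frac2{1-\alpha}.
$$
Only columns with $s\ge1$ occur. By Lemma 2, the average of $g(Y)$ is at most $c\bar JhN$ for large $T$. Some pair $(a,H)$ has score no larger than the average, which proves the claim. ∎

### A.3 Proofs for the decomposition into cells

*Proof of Lemma 1.* Choose a remaining node $v$. Let $B_a$ be the set of remaining nodes within distance $2\ell a$ of $v$ in the original graph. Take the first $a$ with $|B_{a+1}|\le(1+1/m)|B_a|$. For $m\ge c$, this occurs before $a=m^2$, since otherwise $|B_{m^2}|\ge2^m$, contrary to Assumption 4.

Declare $B_a$ a core, remove $B_{a+1}$, and repeat. Later cores are more than $2\ell$ away, and at most $|B_a|/m$ nodes are discarded at this step. Each cell lies in a ball of radius $cm^8$, which gives the size and running time bounds. ∎

*Proof of Proposition 2(a).* For $b\ne b'$, we have $Y_bF_3Y_{b'}=0$. By (7),
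$$
\mathcal K\Big(\sum_bY_b\Big)=K_0+\sum_b\big(\mathcal K(Y_b)-K_0\big), \tag{13}
$$
and summand $b$ has its rows and columns in $S_b^\varrho\subseteq P_b$.

A row at a node $i\in P_b$ is therefore a row of $\mathcal K(Y_b)$. The sensors it uses lie within $\varrho$ of $P_b$. Under priced communication, a path witnessing (3) has at most $H$ links, so it stays within $\varrho$ of $i$. None of these nodes belongs to another core, and the row remains admissible. A row outside all cells is a row of $K_0$, and all nodes within $\varrho$ of it are fully equipped.

The matrices $UY_bV$ have disjoint column supports, and $g$ is a sum over entries. This proves additivity. ∎

Only the $O(H|P_b|)$ noise columns in $P_b$ are changed by $Y_b$, and each has cost at most $c$ when $Y=0$. Consequently, every $Y_b$ supported in $S_b$ satisfies
$$
\psi_b(Y_b)\ge-c|P_b|. \tag{14}
$$

*Proof of Proposition 2(b).* Let $\Omega=\bigcup_b\Omega_b$. For $s=(10a-5)\varrho$ with $1\le a\le m$, the rings $\mathcal A=\Omega^{s+5\varrho}\setminus\Omega^{s-5\varrho}$ are disjoint. By (12), one of them satisfies
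$$
\|\mathbf 1_{\mathcal A}Y\|_F^2+\|Y\mathbf 1_{\mathcal A}\|_F^2\le c\bar JHN/m. \tag{15}
$$
Here $\mathbf 1_{\mathcal A}$ is the projection onto coordinates at nodes of $\mathcal A$. Let $\chi_b$ project onto $\Omega_b^s$. Put $Y_b=\chi_bY\chi_b$ and $Y'=\sum_bY_b$. We first check that $\mathcal K(Y_b)$ is admissible for $\mathfrak a$ together with all items outside $\Omega_b$.

*Actuators.* Under $q=Y\nu$, the map $\nu\mapsto y$ is invertible and
$$
u=\big[-K_sG_KL_s+(I-K_sG_KB)Y\big]\nu.
$$
An actuator is unused exactly when its rows of this matrix vanish. Let $v$ be a row of $I-K_sG_KB$ belonging to an unused actuator in $\Omega_b$. Then $vY$ is the corresponding row of $K_sG_KL_s$. Both $v$ and $vY$ are supported in $\Omega_b^\varrho$. Hence $vY_b=vY$, and the actuator remains unused.

*Sensors.* A sensor is unused exactly when $(\nu,q)=\mathcal J(y,0)$ satisfies $q=Y\nu$ for every $y$ supported on that sensor. For a sensor in $\Omega_b$, both $\nu$ and $q$ are supported in $\Omega_b^\varrho$. The identity therefore also holds with $Y_b$.

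*Links.* Under priced communication, (8) shows that $Y$, $Y_b$ and $\mathcal K(Y_b)$ belong to $\mathcal C_1$. Expand (7) as a finite series. Its row at node $i$ involves only entries of the parameter whose two nodes lie within $\varrho$ of $i$, because every left partial product has its pattern in $\mathcal C_1$.

For $i\in\Omega_b^{2\varrho}$, that row is thus the same for $Y_b$ and $Y$. For any other $i$, the geodesics needed by the row avoid $\Omega_b$ and are fully equipped. This proves admissibility.

*Cost.* Clearly $g(Y')\le g(Y)$. Compare the columns of $Z+UYV$ and $Z+UY'V$ in (11).

Consider first a noise coordinate in $\Omega_b^{s-\varrho}$. Its two columns agree on $\Omega_b^{s-\varrho}$, and the new one vanishes outside $\Omega_b^{s+\varrho}$. Write them as $v+v_1$ and $v+v_2$, where $v$ is their common restriction to $\Omega_b^{s-\varrho}$. Since $W\succeq0$, the increase in cost is at most
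$$
2v^{\mathsf T}W(v_2-v_1)+v_2^{\mathsf T}Wv_2.
$$
Because $W$ has radius $r\le\varrho$, this is at most $c$ times the energy of the two columns on $\Omega^{s+\varrho}\setminus\Omega^{s-2\varrho}$. That set has at most $N/m$ nodes, and its $\varrho$-neighborhood lies in $\mathcal A$. The total increase from these columns is at most $c(HN/m+\|\mathbf 1_{\mathcal A}Y\|_F^2)$.

There are at most $cHN/m$ other noise coordinates. Through $V$, they reach only those nonzero columns of $Y'$ that lie in $\mathcal A$. Their total new cost is at most $c(HN/m+\|Y\mathbf 1_{\mathcal A}\|_F^2)$. By (15),
$$
\Psi(Y')\le\Psi(Y)+c\bar JN/m.
$$

*Large blocks.* By (12), at most $c\bar JN/(mn_*)$ cells violate $\|Y_b\|_F^2\le mHn_*$. In each such cell, set $Y_b=0$ and install every item. This is an option because $K_0\in\mathcal C_1$. These cells contain at most $c\bar JN/m$ nodes in total, and (14) bounds the increase in score.

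In every other core, keep the items of $\mathfrak a$. At most $N/m$ nodes lie outside the cores, so the number of added items is as claimed. ∎

### A.4 Proof of Proposition 3

Let $Y=\sum_bY_b$ and $K=\mathcal K(Y)$. The block structure and the score bound give
$$
\|Y\|\le m^c,\qquad g(Y)\le2\bar JmN,\qquad f(Y)\le2\bar JHN. \tag{16}
$$
Call a matrix *negligible* if its norm is at most $m^c\alpha^h$. This tends to zero faster than any power of $1/m$. All signal spaces have dimension at most $cHN$, so a negligible matrix has squared Frobenius norm at most $N$ for $m\ge c$.

**Step 1: the modified controller.** Choose numbers $\theta_j\in[0,m]$ that vanish outside $\bigcup_bS_b$. Call node $j$ *marked* if $\theta_j\ne0$. Let $\Theta$ multiply $\nu_j(s)$ by $\theta_j$ for $s<h$, and by zero for $s\ge h$. Define
$$
u=K(y-\tilde y)+\tilde u,\qquad(\tilde y,\tilde u)=\Pi_{2h}\mathcal J^{-1}(\Theta\nu,0), \tag{17}
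$$
where $\nu$ is computed from the actual $(y,u)$ by (4). This is well posed, since $\nu$ depends strictly causally on $u$.

The part removed by $\Pi_{2h}$ involves only lags greater than $h$ in $G_K$. Therefore
$$
\mathcal J(\tilde y,\tilde u)=\big((\Theta+E_1)\nu,\ E_2\nu\big),
$$
with $E_1,E_2$ causal and negligible. Applying $\mathcal J$ to $(y-\tilde y,u-\tilde u)$ shows that the parameter of (17) is
$$
Y^\Theta=Y(I-\Theta)-YE_1+E_2. \tag{18}
$$
It is a sum of blocks supported in the sets $S_b^{2\varrho}$. Formula (13) therefore holds for it as well. The controller (17) can be computed cell by cell and has radius at most $m^c$.

**Step 2: admissibility.** Enlarge the architecture to $\mathfrak a'$ by installing every item within distance $2rh$ of a marked node. Let $\Theta^\circ$ be the projection onto the support of $\Theta$, and put
$$
N_y=\Theta^\circ(I-CG_LL_s),\qquad N_u=\Theta^\circ CG_LB,
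$$
$$
T_y=\Pi_{2h}(I+CG_KL_s)\Theta,\qquad T_u=-\Pi_{2h}K_sG_KL_s\Theta.
$$
Every nonzero block of these matrices joins a marked node to a node within distance $2rh$. The connecting geodesics are fully equipped. Hence
$$
N_y,T_y\in\mathcal C_0(\mathfrak a'),\qquad N_u\in\mathcal C_{-1}(\mathfrak a'),\qquad T_u\in\mathcal C_1(\mathfrak a').
$$
With $F=T_u-KT_y\in\mathcal C_1(\mathfrak a')$, controller (17) equals
$$
(I+FN_u)^{-1}(K+FN_y).
$$
Every term of its finite Neumann expansion lies in $\mathcal C_1(\mathfrak a')$. Each term starts with $K$ or $F$, so it uses only installed actuators. Each ends with $K$ or $N_y$, so it uses only installed sensors.

**Step 3: random multipliers.** For $j\in S_b$, define
$$
g_j=\sum_{s<h}\sum_t\big(1+H\alpha^{H-1-t}\big)\|Y(t,s)_{\cdot j}\|_F^2.
$$
Then $\sum_{j\in S_b}g_j\le g(Y_b)$. If $g_j>m^2$, set $\theta_j=1$. At the other nodes of $\bigcup_bS_b$, choose independently $\theta_j=m$ with probability $1/m$, and $\theta_j=0$ otherwise. Write $\mathbb E_\theta$ for expectation over these choices, and put
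$$
\Delta=Y(\Pi_h-\Theta),\qquad X=\Gamma\Delta O.
$$

Let $v_j$ be the part of a fixed signal $v$ at node $j$ and times below $h$. Then $\Delta v=\sum_j(1-\theta_j)Yv_j$. Only nodes with $g_j\le m^2$ contribute, and their coefficients are independent and centered, with variance $m-1$. By (10),
$$
|Yv_j|^2\le g_j|v_j|^2,\qquad|\Gamma Yv_j|^2\le cg_j|v_j|^2/H.
$$
Since $H\ge m^5$, it follows for $m\ge c$ that
$$
\mathbb E_\theta|\Delta v|^2\le m^3|v|^2,\qquad \mathbb E_\theta|Xx|^2\le cm^{-2}|x|^2\le m^{-1}|x|^2. \tag{19}
$$
Summing over columns also gives
$$
\mathbb E_\theta\|Y_b\Theta\|_F^2\le m\,g(Y_b),\qquad \mathbb E_\theta\|\Gamma Y_b(I-\Theta)\|_F^2\le c\,g(Y_b). \tag{20}
$$
In the second bound, the columns with $s\ge h$ contribute at most $cg(Y_b)$, and the others at most $c(m/H)g(Y_b)$.

The actual state transition over a window is $\Lambda=M_0+\Gamma Y^\Theta O$. By (10) and (18), the matrices
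$$
Y^\Theta-Y(I-\Theta),\qquad Y^\Theta O-\Delta O,\qquad\Lambda-X \tag{21}
$$
are negligible for every realization.

**Step 4: a deterministic cycle.** Choose an integer $c_1$ such that $m^{c_1}$ bounds the number of state coordinates in a cell, and also bounds $\|\Lambda\|$, $\|X\|$ and $\|Y^\Theta O\|$ for every realization. Put $k=3c_1+2$, which does not depend on $m$ or $N$.

Draw independent copies $\Theta_1,\dots,\Theta_k$, indexed modulo $k$. Let $Y^{(l)},\Delta_l,X_l,\Lambda_l$ be the associated matrices. Write
$$
X_{l,a}=X_{l-1}\cdots X_{l-a+1},\qquad X_{l,1}=I,
$$
and define $\Lambda_{l,a}$ in the same way.

The matrices $\Delta_lO$, $X_l$ and $\Gamma Y(I-\Theta_l)$ are block diagonal over the cells and vanish outside them. Restrict all matrices, including identities, to one cell $P_b$. The following nonnegative quantities have the indicated expectation bounds.

| | Quantity | Bound on its expectation |
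|---|---|---|
| (i) | Number of nodes marked in some draw | $k\big(\lvert P_b\rvert/m+g(Y_b)/m^2\big)$ |
| (ii) | $\sum_l\lVert Y_b\Theta_l\rVert_F^2$ | $km\,g(Y_b)$ |
| (iii) | $\sum_l\lVert X_{l,k}\rVert_F^2$ | $km^{-2c_1-1}$ |
| (iv) | $\sum_l\sum_{a=1}^{k-1}\lVert \Xi_{l,a}\rVert_F^2$ | $c\big(\lvert P_b\rvert+g(Y_b)\big)$ |

Here
$$
\Xi_{l,a}=\begin{bmatrix}I\\ m^{-3/2}\Delta_lO\end{bmatrix}X_{l,a}\begin{bmatrix}I&\Gamma Y_b(I-\Theta_{l-a})\end{bmatrix}.
$$
Bound (i) follows from the sampling rule, and (ii) from (20). For (iii), apply (19) to each column $k-1$ times, obtaining $m^{c_1}m^{-(k-1)}$ for each $l$. For (iv), the indices $l,l-1,\dots,l-a$ are distinct modulo $k$. The factors are therefore independent, and (19) and (20) apply in turn.

By Markov's inequality, with probability at least $1/5$ all four quantities are at most five times their bounds. Fix such a realization in every cell. At most $2^{kn_*}$ candidates per cell need to be tested.

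Install the hardware of Step 2 for all $k$ draws. By (i), (16) and Assumption 4, this adds at most $c\bar Jh^DN/m=c\eta N$ items. Let $K'$ use (17) with $\Theta_l$ on window $l=0,1,2,\dots$, clearing its memory between windows. It is admissible, has period $kH$, and has memory less than $H$.

**Step 5: stability and decay.** By (iii) and block diagonality, $\|X_{l,k}\|\le\sqrt{5k}\,m^{-c_1-1/2}$ on the whole network. Since $k$ is constant, (21) shows that $\Lambda_{l,k}-X_{l,k}$ is negligible. Hence, for $m\ge c$,
$$
\|\Lambda_{l,k}\|\le\tfrac12m^{-c_1}. \tag{22}
$$
The transition over any $k$ consecutive windows has norm at most $1/2$.

Within one window, every closed-loop map has norm and radius at most $m^c$. An impulse response $a$ windows later thus has norm at most $m^c2^{-a/k}$, and it vanishes beyond distance $m^c(a+1)$. This proves Theorem 1(b) and (c) with $m^c$ in place of $T_\varepsilon$.

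**Step 6: cost.** Let $x_l$ be the state at the start of window $l$, and let $\xi_l$ be the noise in that window. Set both to zero for $l<0$. Then
$$
x_l=x_l'+\Lambda_{l,k}x_{l-k+1},\qquad x_l'=\sum_{a=1}^{k-1}\Lambda_{l,a}\big(M+\Gamma Y^{(l-a)}V\big)\xi_{l-a}.
$$
The two terms in the first sum are independent and centered. Up to a negligible matrix,
$$
M+\Gamma Y^{(l)}V=\begin{bmatrix}I&\Gamma Y(I-\Theta_l)\end{bmatrix}\begin{bmatrix}M\\V\end{bmatrix},
$$
and the last factor has norm at most $c$. Sum (iv) over the cells and use (21). Coordinates outside the cells contribute only through the identity term with $a=1$. This gives
$$
\mathbb E|x_l'|^2+m^{-3}\,\mathbb E|Y^{(l)}Ox_l'|^2\le c\,(N+g(Y))\le c\bar JmN.
$$
By (22), the term $\Lambda_{l,k}x_{l-k+1}$ adds at most $\frac14\mathbb E|x_{l-k+1}|^2$ to each of $\mathbb E|x_l|^2$ and $\mathbb E|Y^{(l)}Ox_l|^2$. Induction on $l$ yields
$$
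\mathbb E|x_l|^2\le c\bar JmN,\qquad\mathbb E|Y^{(l)}Ox_l|^2\le c\bar Jm^4N.
$$

The state $x_l$ is independent of $\xi_l$. By (9), the expected cost of window $l$ is at most $f(Y^{(l)})+c\bar Jm^4N$. Finally, (11), (ii), (16) and (21) give
$$
\sqrt{f(Y^{(l)})}\le\sqrt{f(Y)}+c\|Y^{(l)}-Y\|_F\le\sqrt{f(Y)}+cm\sqrt{\bar JN}.
$$
Since $m\sqrt H\le cm^4$, each window costs at most $f(Y)+c\bar Jm^4N$. Dividing by $HN$ gives $J(K')\le\Psi/N+c\bar J/m$. ∎

### A.5 Proofs of the main results

*Proof of Theorem 1.* Take $m=\lceil(c\bar J/\varepsilon)^2\rceil$ with $c$ large. Then $1/m$, and each error $c\eta$ in Propositions 1–3 multiplied by $L$, are at most $\varepsilon/8$. Apply Propositions 1, 2(b) and 3 in that order. Each intermediate score is at most $(\bar J+\varepsilon)N\le2\bar JN$, as the next proposition requires. ∎

The algorithm uses two published results.

- Given $s$ polynomial conditions of degree at most $\delta$ in $v$ real variables, one can decide feasibility and find an algebraic solution in $(s\delta)^{O(v)}$ arithmetic operations. Signs of further polynomials at that point can be determined within a bound of the same form [21].
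- The linear relaxation of the multiple-choice knapsack problem can be solved in time linear in the number of items, with at most one class fractional [22].

*Proof of Theorem 2.* For (a), put $\bar J=1+J_0$ and choose $m$ as above. Compute the cells, and perform the following steps for every $H\in[m^5,2m^5)$.

*Local tables.* For each cell, enumerate the at most $2^{d_0n_*}$ sets $\mathfrak a_b$. By (7), the conditions defining an option are polynomial conditions on $Y_b$. Their number, their degree and the number of variables are at most $m^c$. These conditions, and the quadratic function $\psi_b$, depend only on data in $P_b^\varrho$.

On the feasible set, $|\psi_b|\le m^c$. Bisection with [21] either proves infeasibility, or finds an option and a rational upper bound on its value that is within $1/m$ of the minimum. Enter this option, its bound and its price in a table.

There are at most $N$ cells, so the tables take $N\exp(m^c)$ operations and lose at most $N/m$ in total score. The value $\Psi(0)$ is computed column by column in $Nm^c$ operations.

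*Combining cells.* By Proposition 2(a), minimizing the tabulated score subject to price at most $\pi_0+\varepsilon/8$ is a multiple-choice knapsack problem. Solve its relaxation. In the fractional cell, choose the option of least score among those with positive weight.

This does not increase the score, and it adds at most $cn_*/N$ to the price per node. If that bound exceeds $\varepsilon/8$, then $N\le m^c$, and we instead solve the knapsack problem by enumeration.

*Output.* If the targets are attainable, Propositions 1 and 2(b) show that some $H$ yields a selection of price at most $\pi_0+\varepsilon/4$ and tabulated score at most $N(J_0+3\varepsilon/8)$. If no $H$ does so, report that the targets are unattainable. Otherwise apply Proposition 3, testing its candidates by sign evaluations. The resulting design meets both required bounds.

For (b), the full catalogue with the observer-based controller $q=0$ has $\pi+J\le c$. Only designs with $J\le c$ matter, so $\bar J$ can be taken constant. Minimize price plus tabulated score separately in each cell, choose the best $H$, and apply Proposition 3. The same error bounds give the claim. ∎

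*Proof of Corollary 1.* For (a), assign price zero to the prescribed items and price one to all others, and take $\pi_0=0$.

For (b), fix the sensors and actuators. On each finite horizon, the centralized LQG problem has a linear optimal controller. The proof of Proposition 1 uses only a linear controller on a long finite horizon, so it applies to the cost of any causal policy.

For (c), the fresh process noise gives $J(K)\ge\operatorname{tr}Q/N\ge\gamma$. Apply Theorem 2(b) with tolerance $\gamma\varepsilon$. ∎

### A.6 Proof of Theorem 3

Start with a graph of maximum degree three. Create a network node for each of its vertices and each of its edges, with adjacency given by incidence. By greedy edge coloring, choose $\lambda_e\in\{2,\dots,6\}$ so that incident edges receive different values. Set
$$
x_v(t+1)=u_v(t)+w_v(t),\qquad x_e(t+1)=\lambda_ex_e(t)+x_v(t)+x_{v'}(t)+w_e(t)\quad(e=\{v,v'\}).
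$$
Take $y=x$, $Q=I$, $R=I$ and $r=1$. Sensors and links are free, and each actuator has price one.

If the actuated vertices do not cover an edge, its state is unstable and unaffected by the input. The cost is then infinite.

Suppose they form a vertex cover. Color the vertices properly with four colors, and assign each edge to its actuated endpoint of largest color. An actuated vertex and its assigned edges form a controllable system of dimension at most four, because their eigenvalues are distinct and each mode is reached by the input. Apply deadbeat feedback to each such system. The gains have radius one and come from a fixed finite list.

Order the unactuated vertices first, and then these systems by color. The closed-loop matrix is block triangular with at most five levels, each nilpotent of index at most four. Its twentieth power is zero, and its norm is bounded by an absolute constant. Its cost is therefore at most an absolute constant $J_0$. The case in which every vertex is actuated supplies $K_s$, and we may take $L_s=L_Q=A$. Assumptions 1–3 hold with fixed constants.

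For (a), take a cubic graph with $n$ vertices. Then $N=5n/2$, and every cover has at least $n/2$ vertices. Running the algorithm for each budget $s/N$, $0\le s\le n$, would approximate minimum vertex cover within a factor $1+5\varepsilon$. For some fixed $\varepsilon>0$, this is NP-hard [23].

For (b), first insert $2n$ new vertices into each edge of the cubic graph. This increases the minimum cover size by exactly $n$ per original edge [24]. The resulting network has $O(n^2)$ nodes. A ball of radius $s<2n$ contains at most one node of degree three, and hence at most $1+3s$ nodes. Assumption 4 therefore holds with $D=2$. Meeting the budget exactly, or to tolerance $\varepsilon=1/(2N)$, would now solve vertex cover exactly. ∎
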